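# Skip connections remove spurious minima only by a doubly exponentially small margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absence of spurious local minima helps training only if saddle points can be told apart from minima. We measure this margin for shallow, bias-free ReLU networks with a learned linear skip, Gaussian inputs in the plane, and a teacher network with positive output weights. This landscape was recently shown to be benign. For every teacher with $m$ neurons of comparable size and spacing, and every student width $n>m$, we show that the weakest negative curvature at a saddle with positive output weights is $2^{-2^{m/2+O(1)}}$. The loss at the nearly flat saddle we construct is only polynomially small. The same doubly exponential scale is the threshold for weight decay: below it all local minima with positive output weights are global, and above it spurious local minima return at every width. For an explicit teacher, gradient flow started anywhere in a ball of inverse polynomial radius stalls for doubly exponential time, and the empirical loss on doubly exponentially many equally spaced inputs still has spurious minima.

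## 1 Introduction

Landscape results for neural networks usually show that every non-optimal critical point has a descent direction. Their use depends on a number that they rarely provide. Perturbed gradient methods leave a saddle in time polynomial in the inverse of its negative curvature (Ge et al., 2015; Jin et al., 2017). That curvature also limits how much regularization or sampling the saddle can withstand before it becomes a minimum. We ask how large it is when spurious minima are removed by a skip connection.

In teacher–student models with Gaussian inputs, shallow ReLU networks have spurious local minima (Safran & Shamir, 2018). Zimmermann et al. (2026) showed that these can persist at every width, and that a learned linear skip removes them for teachers with positive output weights and planar features. Once the student is as wide as the teacher, every local minimum with non-negative output weights has zero loss.

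Their argument for a wider student has two parts. At a non-optimal critical point two student neurons must share a line, and pulling them apart lowers the loss. The second part rests on a strict inequality that is passed from each student line to the next by continuity. It does not say how much of the inequality survives the trip around the circle.

We show that each step can square it, and that nothing worse happens. This occurs for all well-conditioned teachers, including the one with equal, equally spaced neurons.

### 1.1 Our Contributions

Write
$$\Gamma(x)=2^{-2^{x}}.$$
We prove four results for teachers with $m$ neurons of comparable size and spacing.

- *Main result:* At every width $n>m$, the weakest negative curvature at a saddle with positive output weights lies between $\Gamma(m/2+C)$ and $\Gamma(m/2-C)$, where $C$ depends on neither $m$ nor $n$ (Theorem 10).
- *Threshold for weight decay:* Weight decay below $\Gamma(m/2+C)$ keeps the landscape benign. Weight decay between $\Gamma(m/2-C)$ and $cm^{-3/2}$ creates spurious local minima at every width $n\ge m$ (Theorem 11).
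- *Slow gradient flow:* For an explicit teacher, gradient flow from a ball of radius $n^{-C}$ keeps a loss of at least $cm^{-3}$ for time $n^{-C}/\Gamma(m/2-C)$ (Theorem 12).
- *Finite sample consequence:* For the same teacher, the data accuracy in the empirical transfer theorem of Zimmermann et al. must be doubly exponentially small (Theorem 13).

All four come from one effect, which we call *screening*. A student neuron that nearly matches a teacher neuron receives an error from one side and passes only its square to the other. Suppose the student lacks a neuron at one place on the circle and its spare neurons sit at the opposite place. The error that should attract them is then squared about $m/2$ times before it arrives.

### 1.2 Related Work

**Benign landscapes with a skip.** The closest work is Zimmermann et al. (2026). We use their reduction to the circle, their residual, the form of their second variation, and their arguments for separating and splitting neurons. The reduction to absolute-value features also appears in Zhou et al. (2021), who prove convergence from small loss. Logarajah et al. (2026) prove a related maximum principle for totally positive kernels. Drabik et al. (2026) show that a skip removes suboptimal stationary points in univariate classification, also under weak regularization. These landscape results are qualitative, and we know of no earlier estimate of the margin.

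**Duplicated neurons and slow training.** Plateaus created by duplicating neurons go back to Fukumizu & Amari (2000); see Safran et al. (2021) for ReLU networks. Huang et al. (2026) obtain polynomial bounds on the positive Hessian spectrum at minima made of signed duplicates. Xu & Du (2023) show that overparameterization slows the learning of one neuron to a polynomial rate. Du et al. (2017) design a function on which gradient descent needs exponential time to pass a chain of saddles. Here the delay is doubly exponential and comes from a single family of saddles of a network loss.

**Empirical loss landscapes.** Zimmermann et al. (2026, Theorem 13) transfer benignity to sufficiently accurate datasets by compactness and ask for a quantitative version. Wang et al. (2026) show that such transfers can fail in nonsmooth optimization. In our model the transfer holds, and we bound its cost from below.

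**Splines and lattices.** That a best free-knot linear spline is a best fit on each of its cells is classical (Barrow et al., 1978). Doubly exponential tails are known for solitary waves in strongly nonlinear lattices (English & Pego, 2005; Ahnert & Pikovsky, 2009). Screening is an analogous effect, although we use no result from that literature.

## 2 Preliminaries

Throughout, the input is $X\sim\mathcal N(0,I_2)$.

**Definition 1 (Networks and losses).** A *student* of width $n$ has weights $(\mathbf b,o,\mathbf a)\in\mathbb R^2\times\mathbb R^n\times(\mathbb R^2\setminus\{0\})^n$ and computes
$$F(x)=\langle \mathbf b,x\rangle+\sum_i o_i[\langle \mathbf a_i,x\rangle]_+ .$$
Unit $i$ has *mass* $s_i=o_i|\mathbf a_i|$ and *direction* $w_i=\mathbf a_i/|\mathbf a_i|=(-\sin\theta_i,\cos\theta_i)$. The student is *positive* if all $o_i>0$, and *balanced* if all $o_i=|\mathbf a_i|$. The *teacher* $F^{\mathbf t}$ has the same form, with width $m$, masses $t_k$, angles $\beta_k$ and any skip. The loss, and the loss with weight decay $\lambda\ge0$, are
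$$\mathscr L=\tfrac12\,\mathbb E\big[(F(X)-F^{\mathbf t}(X))^2\big],\qquad \mathscr L_\lambda=\mathscr L+\frac\lambda\pi\sum_i\big(o_i^2+|\mathbf a_i|^2\big).$$
A local minimum is *spurious* if it is not global.

**Definition 2 (Regular teachers).** Let $h=\pi/m$ and $\mathbb T=\mathbb R/\pi\mathbb Z$. The points $\beta_k\in\mathbb T$, indexed in cyclic order, are the teacher's *kinks*. For $\kappa\ge1$, the teacher is *$\kappa$-regular* if $1/\kappa\le t_k\le\kappa$ and $h/\kappa\le\beta_{k+1}-\beta_k\le\kappa h$ for all $k$.

From now on the teacher is $\kappa$-regular and $m\ge m_0(\kappa)$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Since $\Gamma(x+1)=\Gamma(x)^2$, factors polynomial in $m$ can be absorbed into $\Gamma(m/2\pm C)$.

**Definition 3 (Margin).** The *margin* $\mu_n$ is the infimum of $-\operatorname{eig}_{\min}\nabla^2\mathscr L$ over all positive, balanced critical points of $\mathscr L$ of width $n$ with positive loss.

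Balancing fixes the scale of each unit, which would otherwise change the Hessian without changing the function.

**From the Gaussian loss to the circle.** Put
$$\varphi_\theta(\gamma)=\tfrac12|\sin(\gamma-\theta)|,\qquad f=\sum_i s_i\varphi_{\theta_i},\qquad g=\sum_k t_k\varphi_{\beta_k}.$$
By $[z]_+=\frac12|z|+\frac12z$, the even part of $F-F^{\mathbf t}$ at $(\cos\gamma,\sin\gamma)$ is $(f-g)(\gamma)$. Its odd part is $\langle u,x\rangle$, where $u$ equals $\mathbf b+\frac12\sum_i s_iw_i$ minus the same expression for the teacher. With the norm of $L^2(\mathbb T,d\gamma)$, polar coordinates give (Zimmermann et al., 2026, Lemma 5)
$$\mathscr L=\tfrac1\pi\|f-g\|^2+\tfrac12|u|^2. \tag{1}$$
Hence $u=0$ at every critical point.

At balanced weights the penalty is $\frac{2\lambda}{\pi}\sum_i s_i$. Since $\int_{\mathbb T}\varphi_\theta=1$,
$$\|f-g\|^2+2\lambda\sum_i s_i=E_\lambda+\text{const},\qquad E_\lambda(s,\theta)=\|f-g+\lambda\|^2. \tag{2}$$
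So weight decay lowers the target by a constant. We call a positive student *$\lambda$-stationary* if $(s,\theta)$ is a critical point of $E_\lambda$.

**Knots and cells.** A *sinusoid* is a linear combination of $\cos\gamma$ and $\sin\gamma$. The distinct points $\theta_i\in\mathbb T$ are the student's *knots*. The closed arcs between consecutive knots are its *cells*, and $f$ is a sinusoid on each of them.

For an arc $I=[a,b]$ of length $l\in(0,\pi]$, let $\Pi_I$ be the projection of $L^2(I)$ onto the sinusoids. Define
$$e^-(I)=(g-\Pi_Ig)(a),\qquad e^+(I)=(g-\Pi_Ig)(b),\qquad \omega(l)=\frac{l-\sin l}{l+\sin l}\asymp l^2 .$$

**Lemma 4 (End errors).** *For the kinks in the interior of $I$, put $p_k=\beta_k-a$ and $q_k=b-\beta_k$. Then, with absolute constants,*
$$e^-(I)\asymp\sum_k t_k\frac{p_kq_k^2}{l^2},\qquad e^+(I)\asymp\sum_k t_k\frac{p_k^2q_k}{l^2}, \tag{3}$$
$$\sup_I|g-\Pi_Ig|\le C\sum_k t_k\min(p_k,q_k)\asymp e^-(I)+e^+(I). \tag{4}$$
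*Moreover, $1-\Pi_I1$ equals $\omega(l)$ at both ends of $I$ and is $O(l^2)$ on $I$.*

**Lemma 5 (Stationary students).** *A positive student is $\lambda$-stationary if and only if $f=\Pi_I(g-\lambda)$ on every cell $I$. In that case, at a knot $\theta$ with left cell $I$ and right cell $I'$, the* knot error *$e(\theta)=(g-\lambda-f)(\theta)$ satisfies*
$$e(\theta)=e^+(I)-\lambda\omega(|I|)=e^-(I')-\lambda\omega(|I'|). \tag{5}$$
*For a variation $(\dot s,\dot\theta)$, with $\xi=\sum_i(\dot s_i\varphi_{\theta_i}+s_i\dot\theta_i\,\partial_\theta\varphi_{\theta_i})$, the second variation is*
$$\tfrac12D^2E_\lambda=\|\xi\|^2-\sum_i s_i\,e(\theta_i)\,\dot\theta_i^2 . \tag{6}$$

Both proofs are in Appendix A.1. Two units on the same knot can be separated with $\xi=0$, so the knot error is the curvature available for escape.

## 3 Properties of Critical Points

Fix a small $\varepsilon=\varepsilon(\kappa)\le1/(4\kappa)$, as determined in the proofs of Propositions 6 and 8. A kink is *matched* if some knot lies at distance less than $\varepsilon h$ from it. In this section $0\le\lambda\le1$. The proofs are in Appendix A.2.

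**Proposition 6 (Screening).** *Let $f$ be $\lambda$-stationary with non-negative knot errors, and let $\beta_{k-J},\dots,\beta_{k+J}$ be matched. For $0\le j<J$, every knot $\theta\in(\beta_{k-j}-\varepsilon h,\ \beta_{k+j}+\varepsilon h)$ satisfies*
$$e(\theta)+\lambda h^2\le h\,\Gamma(J-j-1).$$

The reason is visible in (3). A kink at a small distance $p$ from one end of a cell causes an error of order $p$ at that end and of order $p^2/h$ at the other. By (5), the next cell inherits the smaller error. The Cauchy–Schwarz inequality shows that the decay cannot be faster.

**Proposition 7 (Errors survive the circle).** *There is a $C$ such that the following holds for $\lambda\le\Gamma(m/2+C)$. A $\lambda$-stationary student with an unmatched kink has at most $m$ knots, and all its knot errors are at least $\Gamma(m/2+C)$.*

The remaining stationary students are optimal.

**Proposition 8 (Matched students are optimal).** *A $\lambda$-stationary student that matches every kink minimizes $\|f-g\|^2+2\lambda\sum_i|s_i|$ over all students of all widths.*

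To apply screening we need a non-optimal critical point with a long stretch of matched kinks. Let $E_*$ be the infimum of $\|f-g\|^2$ over all piecewise sinusoids $f$ with at most $m-1$ knots, continuous or not.

**Proposition 9 (One unit short).**

*(a) $E_*\asymp h^3$, and $E_*$ is attained by a positive student $f_*$ with $m-1$ units on distinct knots.*

*(b) There is a $\nu=\nu(\kappa)>0$ with the following property. If a piecewise sinusoid $f$ with at most $m-1$ knots satisfies $\|f-g\|^2\le E_*+\nu h^3$, then it matches at least $m-C$ consecutive kinks.*

Part (b) says that the shortage of one unit is concentrated in one place. Its proof finds a short arc with fewer knots than kinks and shows that this arc already carries almost the whole error.

## 4 The Margin of the Benign Landscape

**Theorem 10 (Main Result).** *For every $\kappa$-regular teacher and every $n>m$,*
$$\Gamma(m/2+C)\ \le\ \mu_n\ \le\ \Gamma(m/2-C).$$
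*Moreover, at every width $n\ge m$ there is a positive, balanced critical point with*
$$\mathscr L\asymp m^{-3}\qquad\text{and}\qquad\nabla^2\mathscr L\succeq-\Gamma(m/2-C)\,\mathrm{Id}.$$

Equivalently, $\log_2\log_2(1/\mu_n)=m/2+O(1)$, uniformly in the width.

The proof (Appendix A.3) obtains the lower bound from Propositions 7 and 8. For the upper bound, it starts from $f_*$ and places all spare units on a knot in the middle of the matched stretch. Since $f_*$ is optimal at its own width, negative curvature can come only from separating these units. Proposition 6 bounds that curvature.

## 5 Spurious Local Minima from Weight Decay

By (5), weight decay is subtracted from the knot errors. In the elastic ring of Zimmermann et al. (2026, Remark 19), it plays the role of the uniform load that they set to zero. Once it exceeds the screened error, it holds the spare units together.

**Theorem 11 (Threshold for weight decay).** *For every $\kappa$-regular teacher the following hold.*

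*(a) If $0<\lambda\le\Gamma(m/2+C)$ and $n>m$, every positive local minimum of $\mathscr L_\lambda$ is global.*

*(b) If $\Gamma(m/2-C)\le\lambda\le cm^{-3/2}$, then at every width $n\ge m$ there is a positive local minimum of $\mathscr L_\lambda$ whose value exceeds the infimum by at least $cm^{-3}$.*

Thus, for a given small $\lambda$, about $2\log_2\log_2(1/\lambda)$ teacher neurons suffice to bring back spurious minima that no amount of overparameterization removes. The proof is in Appendix A.4.

## 6 Slow Gradient Flow

For the last two results we fix the place of the shortage by making one teacher unit lighter. The *test teacher* has kinks $\beta_k=kh$, mass $t_0=\tau$, and all other masses equal to $1$. Here $\tau>0$ is a sufficiently small absolute constant, so the constants below are absolute.

**Theorem 12 (Doubly exponential stalling).** *For the test teacher and every $n\ge m$, there is a ball of radius $n^{-C}$ in weight space such that gradient flow on $\mathscr L$ in all weights, started anywhere in the ball, satisfies*
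$$\mathscr L(T)\ge cm^{-3}\qquad\text{for all times }\ T\le n^{-C}\,2^{2^{m/2-C}}.$$

For polynomial widths the ball is polynomially large, so the delay does not come from starting extremely close to a saddle. The proof (Appendix A.5) establishes a Łojasiewicz inequality that holds until the loss is doubly exponentially close to its value at the saddle. The flow therefore uses up its initial excess loss over a short distance and has almost none left to move further.

## 7 Finite Sample Consequence

Let $\mathcal D_N$ consist of the $2N$ unit vectors at angles $j\pi/N$, labeled by the test teacher. The empirical loss is half the mean squared error.

**Theorem 13 (Spurious minima on very large datasets).** *Let $N$ be a multiple of $m$ with $m^2\le N\le2^{2^{m/2-3}}$, and let $n\ge m$. There is a positive student of width $n$ with empirical loss at least $cm^{-3}$ on $\mathcal D_N$ and the following property. It minimizes the empirical loss among all students whose directions are within distance $1/m$ of its own, whatever their masses and skip.*

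Zimmermann et al. (2026, Theorem 13) prove that for each $r>0$ there is a $\delta>0$ such that, on datasets of accuracy $\delta$, non-negative students that minimize the empirical loss on a ball of radius $r$ fit exactly. For unit inputs, accuracy $\delta$ holds if sample means of $1$-Lipschitz functions are within $\delta$ of their means over the circle. So $\mathcal D_N$ has accuracy $\pi/(2N)$. For the test teacher and $r\le1/m$, their theorem therefore requires
$$\delta\le\pi\,\Gamma(m/2-3).$$

The proof (Appendix A.6) runs the screening recursion on the grid. Once an offset falls below the grid spacing it is zero, and the spare units see no error at all.

## 8 Conclusion and Limitations

A learned skip makes the planar landscape benign, but the margin decays doubly exponentially in the teacher width and additional student width does not restore it.

Our results concern input dimension two and critical points with positive output weights. We have not made the constants explicit, and the lower bound on the margin does not cover $n=m$. Theorem 12 does not estimate how often a random initialization stalls, and it does not apply to methods that merge and reinitialize neurons. Theorem 13 uses equally spaced inputs; the corresponding statement for independent Gaussian samples remains open.

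## A Proofs

Appendices A.1–A.6 prove the results of Sections 2–7, in that order. We regard functions on $\mathbb T$ as $\pi$-periodic functions on $\mathbb R$ and write $\|\cdot\|_I$ for the norm of $L^2(I)$.

### A.1 Auxiliary Lemmas

**Lemma 14 (Sinusoids).** *Let $y$ be a sinusoid.*

*(a) If $I$ has length $l\le\pi$, then $|y|+l|y'|\le C_K\,l^{-1/2}\|y\|_I$ within distance $Kl$ of $I$. In particular, $\Pi_I$ is bounded in the supremum norm by an absolute constant.*

*(b) If the open arc $I$ of radius $\rho\le1$ about $\beta_k$ contains no other kink, then $\|y-g\|_I^2\ge c\,t_k^2\rho^3$ with $c$ absolute.*

*(c) On an arc of length less than $\pi$ with midpoint $\gamma_0$, divide all functions by $\cos(\gamma-\gamma_0)$ and use $\tan(\gamma-\gamma_0)$ as the variable. Then sinusoids become affine, and $g$ and every $\varphi_\theta$ become convex.*

*Proof.* For (a), write $y=A\cos x+B\sin x$ with $x$ measured from the midpoint of $I$. Then $\|y\|_I^2\asymp lA^2+l^3B^2$.

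For (b), the even part of $y-g$ about $\beta_k$ has the form $\cos x\,(A-\frac12t_k|\tan x|)$, and $\tan$ has slope at least $1$.

For (c), the addition formula turns a sinusoid into an affine function and $\varphi_\theta$ into the absolute value of one. ∎

**Proof of Lemma 4.** Take $I=[0,l]$ and let $\psi_p(\gamma)=\sin(\gamma-p)\mathbf 1_{\gamma>p}$. On $I$, the function $g$ is a sinusoid plus $\sum_k t_k\psi_{p_k}$. With $q=l-p$, define
$$H(p)=\frac{l\,q\sin p-p\sin l\,\sin q}{l^2-\sin^2l}.$$
Then $H(0)=H(l)=H'(l)=0$ and $H'(0)=1$, and $W=H''+H$ is a sinusoid. For every sinusoid $y$, integration by parts gives
$$\int_p^lWy=H(p)y'(p)-H'(p)y(p).$$
Apply this first with lower limit $0$, and then with $y=\sin(\cdot-p)$:
$$(\psi_p-\Pi_I\psi_p)(0)=\int_0^lW\,\Pi_I\psi_p=\int_0^lW\psi_p=H(p).$$

With $S(x)=\sin x/x$ we have
$$H(p)=\frac{pq}{l}\cdot\frac{(S(p)-S(l))+S(l)(1-S(q))}{1-S(l)^2}.$$
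On $[0,\pi]$ we have $-S'(x)\asymp x$ and $0\le S\le1$. Hence $S(p)-S(l)\asymp lq$, $\ 0\le S(l)(1-S(q))\le Cq^2$, and $1-S(l)^2\asymp l^2$. So $H(p)\asymp pq^2/l^2$. Summation over the kinks and reflection of $I$ give (3).

For (4), use $|\psi_p|\le q$ and $|\psi_p-\sin(\cdot-p)|\le p$, together with Lemma 14(a) and $\min(p,q)\asymp(pq^2+p^2q)/l^2$. The last claim follows from
$$\Pi_I1=\frac{4\sin(l/2)}{l+\sin l}\cos(\gamma-l/2).\qquad∎$$

**Proof of Lemma 5.** Put $r=f-g+\lambda$ and define the *residual*
$$R(\theta)=\langle r,\varphi_\theta\rangle=\frac12\int_\theta^{\theta+\pi}r(\gamma)\sin(\gamma-\theta)\,d\gamma .$$
Then $R\in C^2$ and $R''+R=r$. The map $\theta\mapsto\varphi_\theta$ is $C^1$ into $L^2$, so
$$\partial_{s_i}E_\lambda=2R(\theta_i),\qquad \partial_{\theta_i}E_\lambda=2s_iR'(\theta_i).$$
Thus stationarity means $R=R'=0$ at every knot. Equivalently, $M(\theta)=\int_\theta^{\theta+\pi}ry$ vanishes at every knot, for every sinusoid $y$.

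The product $ry$ changes sign under a shift by $\pi$, so $M(a)-M(b)=2\int_a^bry$. Conversely, the value of $M$ at a knot is a sum of integrals over cells. Hence stationarity holds exactly when $r$ is orthogonal to the sinusoids on every cell. This is the first claim, and (5) follows from Lemma 4.

The displayed derivatives are $C^1$ in the parameters, because $\langle\varphi_0,\varphi_\theta\rangle$ is $C^2$ in $\theta$. Differentiating them along $(\dot s,\dot\theta)$ and using $R'(\theta_i)=0$ and $R''(\theta_i)=-e(\theta_i)$ gives (6). ∎

### A.2 Properties of Critical Points

In the proofs of Propositions 6 and 8, the constants do not depend on $\varepsilon\le1/(4\kappa)$.

**Proof of Proposition 6.** Let $U_j$ be the arc in the statement, and put $x(\theta)=(e(\theta)+\lambda h^2)/h$. Take a knot $\theta\in U_j$ with $j<J$. At least one of the two open arcs of length $h/(2\kappa)$ next to $\theta$ contains no kink. By symmetry, assume it is the left one.

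Let $I=[a,\theta]$ be the cell to the left of $\theta$, of length $l$. Let $\beta$ be the last kink strictly before $\theta$, so that $h/(2\kappa)\le\theta-\beta\le\kappa h$. This kink is matched. Hence $a>\beta-\varepsilon h$, and $a\in U_{j+1}$.

If $a\ge\beta$, then $I$ has no interior kink and (5) gives $e(\theta)=-\lambda\omega(l)$. Since $e(\theta)\ge0$, this forces $\lambda=0$ and $x(\theta)=0$.

Otherwise $\beta$ is the only interior kink of $I$, with $p=\beta-a<\varepsilon h$ and $q\asymp l\asymp h$. The knot errors are non-negative and $\omega(l)\asymp h^2$, so (3) and (5) give
$$x(\theta)\asymp \frac{e^+(I)}h\asymp\frac{p^2}{h^2},\qquad x(a)\asymp \frac{e^-(I)}h\asymp \frac ph .$$

Let $X_j$ be the maximum of $x$ over the knots in $U_j$. We have shown, for some $C_0\ge1$, that
$$X_{J-1}\le C_0\varepsilon^2,\qquad X_j\le C_0X_{j+1}^2 .$$
Choose $\varepsilon$ with $C_0^2\varepsilon^2\le\frac12=\Gamma(0)$. Downward induction gives $C_0X_j\le\Gamma(J-1-j)$. ∎

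**Proof of Proposition 7.** We first show that, for some $c_1\in(0,\frac12)$, every cell $I$ satisfies
$$\min\{e^+(I)/h,1\}\ge2c_1\min\{e^-(I)/h,1\}^2, \tag{7}$$
and likewise with the two ends exchanged. If $l\ge6\kappa h$, the middle third of $I$ contains a kink, and (3) gives $e^\pm(I)\ge ch$. If $l<6\kappa h$, the interior kinks have total mass at most $C$, and Cauchy–Schwarz gives
$$\Big(\sum_k t_k\frac{p_kq_k^2}{l^2}\Big)^2\le\Big(\sum_k t_k\frac{p_k^2q_k}{l^2}\Big)\Big(\sum_k t_k\frac{q_k^3}{l^2}\Big)\le Ch\,e^+(I).$$
This proves (7).

Now put $x(\theta)=\min\{e(\theta)/h,1\}$. By (5), (7) and $0\le\omega\le1$, adjacent knots $\theta,\theta'$ with $x(\theta)\ge0$ satisfy
$$x(\theta')\ge2c_1x(\theta)^2-\lambda/h .$$
The cell of an unmatched kink has $e^-+e^+\ge c\varepsilon h$ by (4). So one of its endpoints $\theta_0$ has $x(\theta_0)\ge c_2$, for some $c_2=c_2(\kappa)\in(0,1)$.

Set $x_j=(c_1c_2)^{2^j}/c_1$ and $J=\lceil m/2\rceil+1$. Then $x_0=c_2$ and $x_{j+1}=c_1x_j^2\le x_j$. For $C$ large enough,
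$$\lambda\le\Gamma(m/2+C)\le hx_J .$$
By induction, for $j\le J$ the $j$-th knot from $\theta_0$ in either direction has $x\ge x_j$.

A cell with a positive knot error at one end has an interior kink, by (3) and (5). If there were more than $m$ cells, we would have found more than $m$ cells with an interior kink, which is impossible. So there are at most $m$ knots. Each is within $J$ steps of $\theta_0$ and has error at least $hx_J$. ∎

**Proof of Proposition 8.** Attach each kink in the interior of a cell to the nearer endpoint of that cell, breaking ties arbitrarily. Call their distance the *offset* of the kink. All offsets are less than $\varepsilon h$. Hence at most one kink is attached to each knot, and all cells have length at most $Ch$.

**Step 8.1 (Offsets are small).** Consider a kink with offset $p$ in a cell $I$ of length $l$, attached to the left endpoint, say. Let $I'$ be the preceding cell, of length $l'$. By (3) and (5),
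$$cp\le e^-(I)=e^+(I')-\lambda\omega(l')+\lambda\omega(l). \tag{8}$$
If $I'$ has no interior kink, then $e^+(I')=0$. Otherwise it has exactly one, attached to its left endpoint. In that case $l'\ge ch$ and $e^+(I')\le Cp_{\max}^2/h$, where $p_{\max}$ is the largest offset.

Taking $p=p_{\max}$ in (8) gives $cp_{\max}\le C\varepsilon p_{\max}+C\lambda h^2$. For small $\varepsilon$, this yields $p_{\max}\le C\lambda h^2$. If $\lambda=0$, no cell has an interior kink, so $f=g$ and we are done.

Let $\lambda>0$. Whenever $e^+(I')\ne0$, we now have $e^+(I')\le C\lambda^2h^3\le\lambda\omega(l')$, because $h$ is small. So (8) improves to $p\le C\lambda l^2$.

**Step 8.2 (Sign pattern on a cell).** Every knot has an adjacent cell none of whose kinks is attached to that knot. If this cell has length $l$, its end error at the knot is at most $C\lambda^2l^3<\lambda\omega(l)$. By (5), the function $r=f-g+\lambda$ is therefore positive at every knot.

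Fix a cell $I$ of length $l$. By Lemma 4, $|r|\le C\lambda l^2$ on $I$. Away from the kinks, $r''=\lambda-r\in(0,2\lambda)$. The interior kinks cut $I$ into a middle piece of length at least $l/2$ and at most two outer pieces.

On the middle piece, $r$ is convex and $|r'|\le C\lambda l$. At a kink, $r'$ drops by at least $1/\kappa$. Hence $r$ increases on the left outer piece and decreases on the right one, and so it is positive on both. Since $r$ is orthogonal to a positive sinusoid on $I$, it is negative somewhere. Thus $\{r<0\}\cap I$ is an interval $(z_1,z_2)$.

**Step 8.3 (A certificate of optimality).** For $\theta\in I$, let $y$ be the sinusoid that agrees with $\varphi_\theta$ at $z_1$ and $z_2$. By Lemma 14(c), $\varphi_\theta-y$ is non-positive on $[z_1,z_2]$ and non-negative on the rest of $I$. On every other cell, $\varphi_\theta$ is a sinusoid and hence orthogonal to $r$. Therefore
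$$0\le\int_Ir\,(\varphi_\theta-y)=R(\theta)\le\sup|r|\le2\lambda .$$
So $\langle f-g,\varphi_\theta\rangle=R(\theta)-\lambda$ lies in $[-\lambda,\lambda]$ and equals $-\lambda$ at the knots. For any student $\tilde f$ with masses $\tilde s_j$,
$$\|\tilde f-g\|^2-\|f-g\|^2\ge2\langle f-g,\tilde f-f\rangle\ge-2\lambda\sum_j|\tilde s_j|+2\lambda\sum_is_i .\qquad∎$$

**Proof of Proposition 9.** (a) Placing knots at all kinks but one gives $E_*\le Ch^3$, by (4). With at most $m-1$ knots, some kink has no knot within $h/(2\kappa)$, so Lemma 14(b) gives $E_*\ge ch^3$.

The function $D(a,b)=\|g-\Pi_{[a,b]}g\|^2_{[a,b]}$, extended by $D(a,a)=0$, is continuous. So a minimizing partition exists. Let $f_*$ be its cellwise best fit and $r_*=f_*-g$.

Every minimizer has $m-1$ distinct knots. Indeed, on a cell $[a,b]$ where $r_*\not\equiv0$, we have $\int_a^xr_*y\ne0$ for some $x\in(a,b)$ and some sinusoid $y$. A further knot at $x$ would lower the error. Moreover, all cells are shorter than $\pi/2$, since a longer cell would cost at least $cmh^3$ by Lemma 14(b).

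Differentiating the least-squares value gives $\partial_bD=(e^+)^2$ and $\partial_aD=-(e^-)^2$. At each knot the two end errors therefore have equal squares. Both are non-negative by (3), so they agree and $f_*$ is continuous. Let $s_i$ be its slope jump at the knot $\theta_i$. Then $f_*-\sum_is_i\varphi_{\theta_i}$ is a $\pi$-periodic sinusoid, hence zero.

On a cell $[a,b]$ we have $r_*(a)\le0$, and the kinks only lower the slope of $r_*$. Thus
$$r_*(\gamma)\le r_*(a)\cos(\gamma-a)+r_*'(a+)\sin(\gamma-a).$$
If $r_*'(a+)<0$, then $r_*<0$ on $(a,b]$, which contradicts its orthogonality to $\cos(\cdot-a)$. So $r_*'(a+)\ge0$, and likewise $r_*'(b-)\le0$. Since the slope jumps of $g$ are non-negative, $s_i\ge0$. If $s_i=0$, the knot could be deleted from a minimizer, which we have excluded.

(b) Let $\nu\le1$. Remove from $\mathbb T$ the open arcs of radius $h/(4\kappa)$ about the kinks, and let $M_k\subset(\beta_k,\beta_{k+1})$ be the remaining arcs. By Lemma 14(b), all but $C$ of the removed arcs contain a knot. Hence at most $C$ of the $M_k$ contain one.

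Call $M_k$ *calm* if it contains no knot and $\|f-g\|_{M_k}^2\le\nu h^3$. All but $C/\nu$ of the $M_k$ are calm. Cut $\mathbb T$ at the midpoints of the calm arcs. Each resulting piece contains at most $C/\nu$ kinks. As there are fewer knots than kinks, some piece $A$ contains $j$ kinks $\beta_{k+1},\dots,\beta_{k+j}$ and at most $j-1$ knots.

Define a competitor as follows. It equals $f$ on $A$, continues the first and last sinusoids of $f|_A$ to $\beta_k$ and $\beta_{k+j+1}$, and equals $g$ elsewhere. It has at most $(j-1)+(m-j)=m-1$ knots. By calmness and Lemma 14(a), the two continuations cost at most $C\nu h^3$. Hence $E_*\le\|f-g\|_A^2+C\nu h^3$, and so
$$\|f-g\|^2_{\mathbb T\setminus A}\le C\nu h^3 .$$
An unmatched kink outside $A$ would contribute at least $c\varepsilon^3h^3$ to the left side. For small $\nu$, all kinks outside $A$ are therefore matched. ∎

### A.3 The Margin of the Benign Landscape

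**Proof of Theorem 10.** By (1), a positive student is critical for $\mathscr L$ exactly when $u=0$ and it is $0$-stationary. At such a point, (6) gives for a variation $z$ of the weights
$$\nabla^2\mathscr L[z,z]=\frac2\pi\Big(\|\xi\|^2-\sum_is_ie(\theta_i)\dot\theta_i^2\Big)+|\dot u|^2 . \tag{9}$$
At balanced weights $s_i\dot\theta_i^2\le|\dot{\mathbf a}_i|^2$, with equality if $\dot{\mathbf a}_i\perp\mathbf a_i$.

*Lower bound.* Suppose the loss is positive. By Proposition 8 some kink is unmatched, so Proposition 7 applies. Since $n>m$, two units $i,j$ share a knot. Rotate $\mathbf a_i$ and $\mathbf a_j$ with $s_i\dot\theta_i+s_j\dot\theta_j=0$, and choose $\dot{\mathbf b}$ so that $\dot u=0$. Then $\xi=0$ and $|\dot{\mathbf b}|\le s_i|\dot\theta_i|$.

Because $f$ is an orthogonal projection of $g$, we have $s_i\le\int f\le\sqrt\pi\|g\|\le Cm$. Hence $|z|^2\le Cm(s_i\dot\theta_i^2+s_j\dot\theta_j^2)$. By (9), the smallest eigenvalue is at most $-c\,e(\theta_i)/m\le-\Gamma(m/2+C)$.

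*Upper bound.* The student $f_*$ minimizes $E_0$ at width $m-1$. So it is $0$-stationary and its form (6) is non-negative. Its knot errors are non-negative by (3) and (5). By Proposition 9(b), Proposition 6 applies with $J\ge m/2-C$. It gives a knot $\theta_*$ with $e(\theta_*)\le\Gamma(m/2-C)$.

Replace the unit at $\theta_*$ by $n-m+2$ equal copies of the same total mass $s_*$. Balance the weights and set $u=0$. The function $f_*$ is unchanged, so by Lemma 5 this is a critical point, with loss $E_*/\pi\asymp m^{-3}$.

Given a variation $z$, vary the unsplit unit by the sum of the copies' $\dot s_j$ and by the mean $\bar\vartheta$ of their $\dot\theta_j$. This produces the same $\xi$. Subtracting the non-negative form of the unsplit student from (9) leaves
$$\nabla^2\mathscr L[z,z]\ge-\frac2\pi e(\theta_*)\Big(\sum_{\text{copies}}s_j\dot\theta_j^2-s_*\bar\vartheta^2\Big)\ge-e(\theta_*)|z|^2 .\qquad∎$$

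### A.4 Spurious Local Minima from Weight Decay

**Proof of Theorem 11.** We have $o_i^2+|\mathbf a_i|^2\ge2|s_i|$, and an unbalanced positive unit can be rescaled to lower the penalty. By (1) and (2), the positive local minima of $\mathscr L_\lambda$ are therefore the balanced students with $u=0$ for which $(s,\theta)$ is a local minimum of $E_\lambda$.

(a) If every kink is matched, Proposition 8 shows that the minimum is global. Otherwise, by Proposition 7, two units share a knot with positive knot error. Separating them with $\xi=0$ makes (6) negative, a contradiction.

(b) Minimize $E_\lambda$ over $m-1$ units with non-negative masses. A minimizer $f$ exists, because $\sqrt\pi\|f\|\ge\sum_is_i$. Comparison with $f_*$ gives
$$\|f-g\|\le\|f-g+\lambda\|+\lambda\sqrt\pi\le\sqrt{E_*}+2\lambda\sqrt\pi .$$
Delete the units of mass zero. What remains is a positive local minimum of $E_\lambda$ at its own width. For $\lambda\le ch^{3/2}$ with $c$ small, Proposition 9(b) applies to it.

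If all its knot errors were non-negative, Proposition 6 would give $\lambda h\le\Gamma(m/2-C')$. This contradicts $\lambda\ge\Gamma(m/2-C)$ for $C=C'+1$. So some knot $\theta_*$ has $R''(\theta_*)=-e(\theta_*)>0$.

Split a unit at $\theta_*$ into positive copies to reach width $n$. We show that the result is a local minimum, following Zimmermann et al. (2026, Lemma 31). Let $\tilde f$ be a student with nearby parameters. Merge its copies $(s_j,\theta_j)$ into one unit of their total mass $\bar s$ at their mass-weighted mean angle $\bar\theta$. Call the merged student $\bar f$ and its residual $\bar R$. Then
$$E_\lambda(\tilde f)=E_\lambda(\bar f)+2\Big(\sum_js_j\bar R(\theta_j)-\bar s\,\bar R(\bar\theta)\Big)+\|\tilde f-\bar f\|^2 .$$
By continuity, $\bar R$ is convex on a fixed neighborhood of $\theta_*$, so the bracket is non-negative by Jensen's inequality. Thus $E_\lambda(\tilde f)\ge E_\lambda(\bar f)\ge E_\lambda(f)$.

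Finally, $E_\lambda(f)\ge(\sqrt{E_*}-\lambda\sqrt\pi)^2$, whereas a positive representation of $g$ at width $n$ has $E_\lambda=\pi\lambda^2$. The difference is at least $ch^3$. ∎

### A.5 Slow Gradient Flow

In this subsection and the next, constants do not depend on $\tau$ until $\tau$ has been fixed, unless marked with a subscript. We call the kinks of mass $1$ *heavy*. We put $\sigma=C\tau^{2/3}$ with $C$ large; it is as small as we wish.

**Proof of Theorem 12.**

**Step 12.1 (The saddle).** Knots at the $m-1$ heavy kinks give $E_*\le C\tau^2h^3$. By Lemma 14(b), every heavy kink has a knot of $f_*$ within $\sigma h$, and this accounts for all knots. So the cells have lengths in $[h/2,3h]$. By (4), $r_*=f_*-g$ satisfies $|r_*|\le C\sigma h$.

Between the $\sigma h$-neighborhoods of consecutive kinks, $r_*$ is a sinusoid, so its slope there is $O(\sigma)$ by Lemma 14(a). Integrating $r_*''+r_*$ across the neighborhood of a heavy kink shows that every mass of $f_*$ is $1+O(\sigma)$.

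Apply Proposition 9(b), Proposition 6 with $j=4$, and (4), with $\kappa=1/\tau$. They give a knot on both of whose cells
$$|r_*|\le\eta:=\Gamma(m/2-C_\tau).$$
Let $\mathbf p_*$ be the balanced critical point obtained by splitting this unit into $n-m+2$ equal copies. A *group* is the set of units that share a knot at $\mathbf p_*$.

Let $\mathcal B$ be the ball of radius $\rho=n^{-C_\tau}$ about $\mathbf p_*$. We take $\rho$ so small that the following hold on $\mathcal B$:

- masses and output weights stay within a factor $2$ of their values at $\mathbf p_*$;
- angles move by at most $\sigma h$;
- $\|f-f_*\|\le1$ and $\mathscr L\le1$.

**Step 12.2 (Two local inequalities).** Fix a point of $\mathcal B$. We identify the vector $V_j=o_j\mathbf a_j$ with the sinusoid $s_j\sin(\cdot-\theta_j)$, so that $f=\frac12\sum_j|V_j|$.

Let $\hat\theta_j$ be the angle of unit $j$ at $\mathbf p_*$, and let $d_j=\theta_j-\hat\theta_j$. Rescale the masses $s_j$ in each group by a common factor, so that the new masses $\hat s_j$ sum to the group's mass at $\mathbf p_*$. The sinusoids $\hat V_j=\hat s_j\sin(\cdot-\hat\theta_j)$ then represent $f_*$, and $\hat s_j\le2s_j$.

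Let $B_j$ be the short arc between $\hat\theta_j$ and $\theta_j$, on which $V_j$ and $\hat V_j$ have opposite signs. Define
$$\ell=\tfrac12\sum_j\operatorname{sgn}(\hat V_j)(V_j-\hat V_j),\qquad P=\sum_j|V_j|\mathbf 1_{B_j},\qquad Q=\sum_j|\hat V_j|\mathbf 1_{B_j}.$$
Then $\Delta:=f-f_*=\ell+P$, and the derivative of $f$ at $V$ in the direction $V-\hat V$ is $\Delta+Q$. The function $\ell$ is a sinusoid on each cell of $f_*$, so $\langle r_*,\ell\rangle=0$. Consequently,
$$E_0-E_*=\|\Delta\|^2+2\langle r_*,P\rangle,$$
$$\tfrac12\nabla_VE_0\cdot(V-\hat V)=\|\Delta\|^2+\langle\Delta,Q\rangle+\langle r_*,P+Q\rangle .$$

The set $B=\bigcup_jB_j$ occupies at most $2\sigma h$ of each cell. So $\|\ell\|_B^2\le C\sigma\|\ell\|^2$ by Lemma 14(a). Since $\Delta=\ell$ off $B$, we get $\|\ell\|\le2\|\Delta\|$ and $\|P\|\le3\|\Delta\|$.

If $\hat\theta_j+x\in B_j$, then $|\hat V_j(\hat\theta_j+x)|\le C|V_j(\hat\theta_j+x/2)|$. Summing over each group gives $\|Q\|\le C\|P\|$. As $P,Q\ge0$,
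$$\langle\Delta,Q\rangle\ge-\|\ell\|_B\|Q\|\ge-C\sqrt\sigma\,\|\Delta\|^2 .$$

Unit $j$ contributes at most $Cs_jd_j^2\sup_{B_j}|r_*|$ to $\langle|r_*|,P+Q\rangle$. For the copies these terms sum to at most $\eta/2$. For any other unit, $\ell$ jumps by $s_j|\sin d_j|$ at $\hat\theta_j$. By Lemma 14(a), the $d_j^2$ of these units therefore sum to at most $C\|\ell\|^2/h$. Using $|r_*|\le C\sigma h$, we obtain
$$\langle|r_*|,P+Q\rangle\le C\sigma\|\Delta\|^2+\eta/2 .$$
Now fix $\tau$ small enough. On $\mathcal B$,
$$\big|E_0-E_*-\|\Delta\|^2\big|\le\tfrac12\|\Delta\|^2+\eta,\qquad \nabla_VE_0\cdot(V-\hat V)\ge\|\Delta\|^2-\eta . \tag{10}$$

**Step 12.3 (A gradient inequality).** From $P\ge|V_j|\mathbf 1_{B_j}$ we get $s_j^2|d_j|^3\le C\|\Delta\|^2$, where $s_j\ge c/n$.

The sum of the $V_j-\hat V_j$ over a group is the difference of the two pieces of $\ell$ at its knot. As a vector, it therefore has length at most $Ch^{-3/2}\|\Delta\|$. Its component along the group's direction at $\mathbf p_*$ is $\sum_j(s_j\cos d_j-\hat s_j)$, and the differences $s_j-\hat s_j$ in a group all have the same sign. These bounds on angles and masses give
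$$|V-\hat V|\le n^C\|\Delta\|^{2/3}.$$

If $E_0-E_*\ge4\eta$, then (10) yields $\|\Delta\|^2\ge\frac12(E_0-E_*)\ge2\eta$, and hence
$$|\nabla_VE_0|\ge n^{-C}(E_0-E_*)^{2/3}.$$

Put $G=\mathscr L-E_*/\pi=(E_0-E_*)/\pi+\frac12|u|^2$. We have
$$\nabla_{\mathbf b}\mathscr L=u,\qquad \nabla_{\mathbf a_j}\mathscr L=o_j\big(\tfrac1\pi\nabla_{V_j}E_0+\tfrac12u\big),\qquad o_j\ge cn^{-1/2}.$$
One of the two summands of $G$ is at least $G/2$. In either case we obtain, on $\mathcal B$,
$$G\ge-\eta,\qquad\text{and}\qquad|\nabla\mathscr L|\ge n^{-C}G^{2/3}\quad\text{whenever }G\ge4\eta . \tag{11}$$

**Step 12.4 (The flow stays in the ball).** Start within distance $\rho_0$ of $\mathbf p_*$, so that $G(0)\le n^C\rho_0$. As long as the flow is in $\mathcal B$ and $G\ge4\eta$, Łojasiewicz's length argument and (11) bound the length of its path by
$$\int\frac{-\dot G}{|\nabla\mathscr L|}\,dt\le3n^CG(0)^{1/3}.$$
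Choose $\rho_0=n^{-C'}$ so that this length plus $\rho_0$ is less than $\rho/2$.

Once $G\le4\eta$, the loss can fall by at most $5\eta$ inside $\mathcal B$. By Cauchy–Schwarz, the flow then moves at most $\sqrt{5\eta T}$ in time $T$. It therefore remains in $\mathcal B$ until time $\rho^2/(20\eta)$. On $\mathcal B$ we have $\mathscr L\ge E_*/\pi-\eta\ge cm^{-3}$. ∎

### A.6 Finite Sample Consequence

**Proof of Theorem 13.** Give each point $j\pi/N$ of $\mathbb T$ the weight $\pi/N$, and let $\|\cdot\|_N$ be the resulting $L^2$ norm. The kinks are grid points. Since $\mathcal D_N$ is centrally symmetric, the empirical loss is
$$\tfrac1{2\pi}\|f-g\|_N^2+\tfrac14|u|^2 .$$
Because $N\ge m^2$, an arc of length $\sigma h$ contains many grid points. On arcs at least this long, Lemma 14(a) and (b) hold for $\|\cdot\|_N$ with the same proofs.

**Step 13.1 (A relaxed problem).** Let $k_0=\lfloor m/2\rfloor$, and let $Z$ be the open arc of radius $h/2$ about $\beta_{k_0}$. The grid points outside $Z$ form a chain. Divide the chain into at most $m-1$ runs of consecutive points and fit a sinusoid to $g$ on each run, so that the total squared error $\hat E$ is minimal.

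Breaking at the $m-2$ heavy kinks outside $Z$ gives $\hat E\le C\tau^2h^3$. By Lemma 14(b), each of these kinks has a break between runs within $\sigma h$. This accounts for all breaks. In particular there is none near the light kink, so $\hat E\ge c\tau^2h^3$.

**Step 13.2 (Screening on the grid).** At a heavy kink $\beta_k$, one of the two adjacent runs may extend past $\beta_k$. Let $p_k\le\sigma h$ be the distance by which it does so, and put $p_{k_0}=0$. Each $p_k$ is a multiple of $\pi/N$.

Let $g_k$ be the sinusoid that equals $g$ on $[\beta_k,\beta_{k+1}]$. For $k\ne-1,0$, let $y_k$ be the fit on the run belonging to this arc. On that run, $g-g_k$ is supported on the overhanging points and has weighted $L^1$ norm at most $p_k^2+p_{k+1}^2$. Its projection is $y_k-g_k$. By Lemma 14(a), the kernel of the projection is $O(1/h)$, so within distance $h$ of the run
$$|y_k-g_k|\le C(p_k^2+p_{k+1}^2)/h . \tag{12}$$
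In the same way, the fit on the run containing the light kink is within $C\sigma h$ of both $g_{-1}$ and $g_0$ near that run.

Write $|k|$ for the cyclic distance from $k$ to $0$. Suppose $|k|\ge2$ and $p_k>0$. At the outermost overhanging point, $g$ differs by $\sin p_k$ from the teacher piece of its own run and equals that of the neighboring run. Moving this point to the neighboring run, with both fits fixed, cannot lower the error. By (12),
$$\sin p_k\le C(p_{k-1}^2+p_k^2+p_{k+1}^2)/h .$$
So $X_j=\max_{|k|\ge j}p_k/h$ satisfies $X_1\le\sigma$ and $X_{j+1}\le C_0X_j^2$, with $C_0\ge1$ absolute. For $C_0\sigma\le\frac12$, this gives $X_j\le\Gamma(j-1)$. Hence
$$p_{k_0\pm1}\le h\,\Gamma(k_0-2)<\pi/N ,$$
which forces $p_{k_0\pm1}=0$. By (12), the two runs next to $Z$ are fitted by $g_{k_0-1}$ and $g_{k_0}$ exactly.

**Step 13.3 (The fits form a student).** We first show that a fit $y$ satisfies $y\le g$ at points outside its run and within distance $h$ of it. In the chart of Lemma 14(c), $y-g$ is concave. Suppose it were positive at such a point. Then the points of the run where it is positive would form an initial or final segment, possibly empty. Orthogonality to a sinusoid that is positive on this segment and negative on the rest of the run would force $y=g$ on the run. But a concave function with three zeros is nowhere positive, a contradiction.

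By the estimates of Step 13.2, the two fits at a heavy kink $\beta_k$ differ by $s_k\sin(\cdot-\theta_k)$, with $s_k=1+O(\sigma)$ and $|\theta_k-\beta_k|\le C\sigma h$. Let $f$ follow the fits, switching at the points $\theta_k$ and at $\beta_{k_0}$. It is continuous with $m-1$ positive slope jumps, so it is a positive student, as in the proof of Proposition 9(a).

On $Z$ we have $f=g$. Near $\beta_k$, the function $f$ is the larger of the two fits. Suppose $f$ differs at some grid point from the fit assigned to that point. Then $f$ is given there by the fit of another run, so the assigned fit is at most $f$, which is at most $g$. Thus no error has grown, and $\|f-g\|_N^2\le\hat E$.

**Step 13.4 (Minimality).** Split the unit at $\beta_{k_0}$ into $n-m+2$ positive copies and set $u=0$. Consider any student whose directions are within $1/m$ of these. The knots of its copies lie in $Z$, so it has at most $m-2$ knots outside $Z$. It is therefore a competitor in Step 13.1, and its empirical loss is at least $\hat E/(2\pi)$. Our student attains this value, which is at least $cm^{-3}$. ∎
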